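# LINEAR REDUCTIONS OF MINIMUM-COST FLOW TO MAXIMAL FLOW NEED POLYNOMIALLY MANY ROUNDS

Claude

*Autonomous unpublished manuscript*

It is proved that finding a cheapest circulation in a network with $n$ arcs and real costs requires $n^{1/3-o(1)}$ rounds of maximal flow computations of polynomial total size, when between rounds the data are only added and multiplied by constants. In the same model a tight bound is obtained for shortest paths, and two-commodity flow is separated from minimum-cost flow. No complexity hypothesis is used.

**1.** The method of Dinic [2] and Karzanov [1] replaces one flow problem by a sequence of auxiliary ones. The capacities of each auxiliary network are sums and differences of numbers already found, and the bounds on the number and size of these networks do not depend on the data. The transportation problem is likewise solved through a sequence of maximal flows [3], and Tardos [4] bounded the length of such a sequence independently of the costs.

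We ask how far reductions of this kind can be compressed. Can a cheapest flow be read off from one maximal flow in a larger network, or from a few rounds of them? For integers of bounded length it can, since the maximal flow problem is P-complete [5] (see §7). The networks then grow with the length of the numbers. We show that this dependence cannot be removed.

A *query* is a directed graph $[V;U]$ without loops, with supplies $b_v(x)$ and costs $a_u(x)$ that are affine functions of a real input vector $x$. Their coefficients are arbitrary reals. The *size* of the query is $|V|+|U|$. It poses the problem

$$\min \sum_{u\in U}a_u(x)f(u),\qquad f\ge 0,\qquad \operatorname{Div}f(v)=b_v(x)\quad(v\in V),$$

where Div denotes outflow minus inflow. The *answer* is the support of the lexicographically least optimal $f$. This support is a forest, so $f$ is a single affine function of $x$ on all inputs with the same answer. A query has *fixed costs* if $a$ does not depend on $x$.

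Queries with fixed costs include the following.

a) A maximal flow problem with affine capacities. Add a return arc of cost $-1$. Replace each original arc $(v,w)$ of capacity $c$ by a new vertex of supply $-c$, entered from $v$ and from $w$, and raise the supply of $w$ by $c$.

b) A test of the sign of an affine function $\ell$. Join two vertices with supplies $\ell$ and $-\ell$ by two opposite arcs of cost 1.

c) Several such problems posed at once, as a disjoint union.

A *scheme* with $r$ rounds and size $N$ is a decision tree of depth $r$. Each inner node holds a query of size at most $N$ and branches on its answer. Each leaf holds an affine function. The scheme *computes* $F$ if, for every input, the queries encountered have optimal solutions and the function at the leaf takes the value $F(x)$.

Thus a scheme may use the flows already found, form any linear combinations, and do unlimited discrete computation. It may not multiply two data or round them, and comparisons count as queries. A maximal flow is a dead-end flow in the sense of [1], so reductions that accept an arbitrary dead-end flow are covered as well.

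We prove three results about schemes.

- With fixed costs and size $n^{o(\log n)}$, the minimum-cost circulation problem on $n$ arcs needs $n^{1/3-o(1)}$ rounds (Theorem 1).
- With fixed costs and $r\le\log n$ rounds, the shortest path problem on $n$ vertices needs size $n^{\Theta((\log n)/r)}$ (Theorem 2).
- Even with variable costs, a scheme of polynomial size needs $n^{\Omega(1)}$ rounds for the two-commodity transportation problem of size $n$ (Theorem 3).

Lower bounds on parallel time for flows and paths were obtained in [7], [8] by counting breakpoints along a line. That argument does not apply to flow queries, because a single maximal flow value can have exponentially many breakpoints [6]. The bounds of [9] concern one uncapacitated flow problem, with no subtraction of optimal values.

Differences of two linear programs were introduced in [10], where lower bounds for them are asked for. They can be exponentially smaller than a single program [11], and they can be constructed from efficient optimization algorithms [12]. Our case $r=1$ gives such lower bounds when both programs are flow problems.

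The proofs use random restrictions, in the spirit of Subbotovskaya [13]. We approach a degenerate input through a random sequence of ever smaller perturbations. After $O(\log N)$ perturbations a query with fixed costs stops reacting to further ones, and after $O(\log^2N)$ so does a general query. The functions to be computed keep reacting for longer.

**2.** Let the coordinates of $x$ be divided into blocks $1,\dots,B$. A *state* consists of one finite list of vectors for each block, the vectors of list $i$ being zero outside block $i$. Write the lists one after another as $z_1,\dots,z_m$ and put

$$x(\varepsilon)=\varepsilon z_1+\varepsilon^2z_2+\dots+\varepsilon^mz_m .$$

Statements about a state refer to the input $x(\varepsilon)$ for all sufficiently small $\varepsilon>0$. The answer to a query depends only on the signs of finitely many affine functions, so it is well defined at a state.

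A *continuation* of a state is obtained by appending vectors, possibly none, to the ends of its lists. A query is *admissible* at a state if it has an optimal solution at every continuation. It is *settled* if, moreover, its answer is the same at all continuations.

A random vector $z$ supported in block $i$ is a *step* if every linear form $\ell$ involving that block satisfies

$$\Pr[\ell(z)=0\mid\text{all earlier choices}]\le 1/2 .$$

For a polytope $P$ let $F_P(x)=\min_{y\in P}x\cdot y$. A state *selects* the face of $P$ obtained by minimizing $z_1$, then $z_2$, and so on.

**Lemma 1.** *Let a scheme compute $F_P$ near $0$, and let all continuations of some state reach the same leaf. Then the coordinates of the last block are constant on the face selected by this state.*

*Proof.* Append a vector $z$ to the last list. The coefficient of $\varepsilon^{m+1}$ in $F_P(x(\varepsilon))$ is the minimum of $z\cdot y$ over the face. The corresponding coefficient of the leaf function is linear in $z$. Taking $z$ and $-z$ shows that the minimum and maximum of $z\cdot y$ over the face coincide. ∎

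A *descent* of length $J$ in $P$ is a random chain of nonempty faces $P=P_0\supseteq P_1\supseteq\dots\supseteq P_J$ with two properties.

*P1.* Given all earlier choices, each nonzero vector is parallel to $P_j$ with probability at most $1/2$.

*P2.* With probability at least $1/2$, the face $P_J$ is not a point.

A descent supplies steps that select its faces. Take for $z_j$ a Gaussian vector in the subspace orthogonal to $P_j$, conditioned on its minimum over $P_{j-1}$ being attained exactly on $P_j$. This condition defines a nonempty open cone in the subspace. Hence a form not parallel to $P_j$ vanishes at $z_j$ with probability zero, and $z_j$ is a step by P1.

Unless it is called directed, a cycle below may traverse arcs in either direction. Its cost is the corresponding signed sum.

**3. Balancing a query.** In the next lemma, components with nonzero total supply play the part of the deficient vertices of [1]. Merging along arcs of large flow is familiar from strongly polynomial algorithms [14], and the counting is that of Borůvka's spanning tree algorithm.

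**Lemma 2.** *Let a query with fixed costs and size at most $N$ be admissible at a state. Append $t$ steps to list 1, then $t$ steps to list 2, and so on. With probability at least $1-BN(3/4)^t$ the query is then settled.*

*Proof.* Add $(\delta,\delta^2,\dots)$ to the costs, with $\delta>0$ small. Then no cycle has cost zero, and for all supplies the lexicographically least optimum becomes the unique optimum.

Consider any continuation $z_1,\dots,z_m$ and expand $b(x(\varepsilon))=\sum_{j=0}^m\varepsilon^jb^j$. The optimal flow lies on a fixed forest, so it has the form $\sum\varepsilon^jf_j$ with $\operatorname{Div}f_j=b^j$. Let $T_j$ be the union of the supports of $f_0,\dots,f_j$, regarded as a forest on $V$, and let $T_{-1}$ have no arcs. The answer is $T_m$.

Outside $T_{j-1}$ we have $f_j\ge0$. Choose optimal potentials, so that the reduced costs are nonnegative and vanish on $T_m$. They show that $f_j$ is optimal in the problem

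$$\min a\cdot g,\qquad \operatorname{Div}g=b^j,\qquad g\ge0\text{ outside }T_{j-1}.$$

The arcs of zero reduced cost form a forest, so this optimum is unique. Writing $b(K)$ for the total supply of a set $K$, we obtain:

1°. $T_j$ depends only on $T_{j-1}$ and $b^j$.

2°. Every component $K$ of $T_j$ has $b^j(K)=0$.

3°. If every component $K$ of $T_{j-1}$ has $b^j(K)=0$, then $T_j=T_{j-1}$. Indeed, there is then a solution supported in $T_{j-1}$, and it is optimal.

While steps are being appended to list $i$, consider the forest at the end of that list. Call a component $K$ *unbalanced* if the affine function $b(K)$ involves block $i$. Let there be $D$ unbalanced components, and let the linear part of $b(K)$ vanish at the next step for $S$ of them. Then $\mathbb E S\le D/2$.

A new unbalanced component contains at least one old unbalanced component. If it contains exactly one, then by 2° that one is counted in $S$. So the new number is at most $S+(D-S)/2$, which has expectation at most $3D/4$. After $t$ steps no unbalanced component remains, except with probability $N(3/4)^t$.

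Suppose this succeeds in every block. By 3°, further vectors appended to list $i$ do not change the forest at its end. By 1° and induction on $i$, the forest at the end of each list is the same in all continuations. ∎

For variable costs we combine Lemma 2 with the girth-doubling argument of Fenner, Gurjar and Thierauf [15].

**Lemma 3.** *Let $B=1$ and $q=\lceil\log_2N\rceil$. An admissible query of size at most $N$ is settled after $2qt$ steps, except with probability $2qN^4(3/4)^t$.*

*Proof.* We maintain a constant cost vector $a'$ and a set of arcs $G$, initially $0$ and $U$. After phase $h$ the following will hold.

(i) For the supplies of any continuation, every $a'$-optimal flow is supported in $G$.

(ii) Every cycle in $G$ with at most $2^h$ arcs has cost identically zero as a function of $x$.

Before phase $h$, the cycles in $G$ with at most $2^h$ arcs have at most $N^4$ different cost functions. For $h=1$ this is clear. For $h>1$, split such a cycle into four paths, possibly empty, with at most $2^{h-2}$ arcs each. Two such paths with the same ends have the same cost function by (ii). So the four division points determine the cost function of the cycle.

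Append $t$ steps. Except with probability $N^42^{-t}$, each of these functions that is not identically zero is nonzero at the new state. Replace $a'$ by $a(x(\varepsilon_0))$, where $\varepsilon_0$ is so small that all cycle costs have their limiting signs.

A cycle that is negative at a state is negative at every continuation, and a flow is optimal exactly when it has no negative residual cycle. Therefore a flow optimal for the true costs at a continuation is optimal for the new $a'$. Likewise, a flow optimal for the new $a'$ is optimal for the old one.

In particular the query with fixed costs $a'$ is admissible. Settle it by $t$ more steps, using Lemma 2, and take potentials for $a'$ complementary to its answer. They are optimal at every continuation. Remove from $G$ all arcs of positive reduced cost. Then (i) holds. Every remaining cycle has $a'$-cost zero, which gives (ii).

After phase $q$, all cycles in $G$ have cost identically zero. Both for $a'$ and for the true costs, the optimal flows are now exactly the feasible flows supported in $G$. The two queries therefore have the same answer, and the one with costs $a'$ is settled. ∎

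**Lemma 4.** *Let $P$ have a descent of length $J$, and let a scheme with $r$ rounds and size $N\ge2$ compute $F_P$ near $0$. Then $r\log^2(rN)=\Omega(J)$. If the scheme has fixed costs, then $r\log(rN)=\Omega(J)$.*

*Proof.* Use one block, and spend the steps of the descent on the successive queries, starting at the root. Each query is admissible once the earlier ones are settled. For a suitable $t=O(\log(rN))$, the total probability of failure in Lemma 2 or Lemma 3 is less than $1/2$. If $J$ steps were enough for all $r$ queries, P2 would contradict Lemma 1. ∎

**4. A long descent for closed walks.** Let $A$ be the arc set of the complete directed graph on $k$ vertices. Let $W\subset\mathbb R^A$ be the convex hull of $0$ and the arc multiplicity vectors of the directed closed walks with at most $k$ arcs. For $H\subseteq A$, the points supported in $H$ form a face $W(H)$.

**Lemma 5.** *For large $k$, the polytope $W$ has a descent $W(H_1)\supseteq\dots\supseteq W(H_J)$ of length $J=\Omega(\log^2k)$ in which $H_J$ contains a directed cycle with probability $1-o(1)$.*

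*Proof.* We let a random graph approach its critical density slowly. Put

$$g=\Big\lceil\frac{\ln k}{200}\Big\rceil,\quad J=\Big\lfloor\frac{g\ln k}{100}\Big\rfloor,\quad \eta_j=\Big(1-\frac1g\Big)^j,\quad p_j=\frac{1+\eta_j}{k},\quad R_j=\frac{2g}{\eta_j}.$$

Then $k^{-1/50}\le\eta_J=o(1)$. Let $D_1$ contain each arc independently with probability $p_1$. Let $D_{j+1}$ retain each arc of $D_j$ independently with probability $p_{j+1}/p_j\le1-1/R_j$.

Put $H_0=A$. Obtain $H_j$ from $H_{j-1}\cap D_j$ by alternating the following operations until nothing changes.

a) Remove all arcs that lie on no directed cycle.

b) If there is a cycle with at most $R_j$ arcs, remove one arc of a shortest cycle. We say that this arc is *cut*.

*Verification of P1.* A nonzero vector is supported in $H_1$ with probability at most $p_1$. A nonzero vector parallel to $W(H_j)$ is a signed circulation in $H_j$. Its support contains a cycle, and so has more than $R_j$ arcs. It survives in $D_{j+1}$ with probability at most $1/e$.

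*Few arcs are cut.* Fix $j$ and omit the index. Let $\theta_h$ be the probability that a given vertex starts a simple directed path with $h$ arcs in $D$. By symmetry this is also the probability that it ends one. Decreasing events are positively correlated [16], so

$$1-\theta_h\ge(1-p\theta_{h-1})^k .$$

For $0\le y\le2$ and $k\ge12$, truncating the binomial expansion after the cubic term gives $(1-y/k)^k\ge1-y+y^2/8$. Hence

$$\theta_h\le(1+\eta)\theta_{h-1}-\theta_{h-1}^2/8 .$$

The sequence $\theta_h$ is nonincreasing. If $\theta_h>16\eta$, it follows that $1/\theta_i\ge1/\theta_{i-1}+1/16$ for $1\le i\le h$. In all cases, therefore,

$$\theta_h\le16\eta+16/(h+1).$$

Let $C$ be a cycle chosen in operation b), let $L$ be its length, and put $h=\lceil L/4\rceil-1$. Call a vertex of $C$ a *turn* if both its arcs on $C$ leave it or both enter it. Walk $h$ arcs backwards from each turn of the first kind, and $h$ arcs forwards from each turn of the second kind. This is possible in the current graph because of operation a).

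Each walk is a simple path, since $C$ is a shortest cycle, and its first arc is not on $C$. Suppose a walk returned to $C$, or two walks met. We would get a path outside $C$ with at most $2h$ arcs between two vertices of $C$, and hence a cycle of length at most $2h+L/2<L$. So the walks and $C$ are pairwise arc-disjoint.

By the van den Berg–Kesten inequality [17], the probability that increasing events occur on disjoint sets of arcs is at most the product of their probabilities. There are at most $2k^L\binom L\tau$ possible cycles of length $L$ with $\tau$ turns. So the expected number of cycles of length $L$ in $D$ that possess such walks is at most

$$2(kp)^L(1+\theta_h)^L\le2e^{17\eta L+64}\le 2e^{34g+64}=O(k^{0.17}).$$

No cycle is chosen twice. Summing over $L\le R_j$ and $j\le J$, the expected number of cut arcs is $O(k^{0.19}\log^3k)$.

*There are many disjoint directed cycles in $D_J$.* We use the depth-first search argument of [18], with $\eta=\eta_J$. The search tests only pairs leading from the top of its stack to an unvisited vertex, each at most once. By Chebyshev's inequality, with probability $1-o(1)$ it has visited

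$$m=\lfloor(1+\eta)\eta k/4-k^{2/3}\rfloor$$

vertices after at most $\eta k^2/4$ tests. Stop when the $m$th vertex is visited.

All pairs from finished to unvisited vertices have been tested. Since $m\le\eta k/3$, the number of finished vertices is at most

$$\frac{\eta k^2}{4(k-m)}\le(1+\eta/2)\frac{\eta k}{4}.$$

So the stack, which is a directed path, has at least $\eta^2k/8-k^{2/3}-1\ge k^{0.9}$ vertices. No pair leading backwards along it has been tested.

Take $\lfloor k^{0.3}\rfloor$ disjoint segments of this path with $\lfloor k^{0.6}\rfloor$ vertices each. A segment lacks a backward arc with probability at most $\exp(-k^{0.2}/3)$. Thus, with probability $1-o(1)$, there are $\lfloor k^{0.3}\rfloor$ disjoint directed cycles in $D_J$.

By Markov's inequality, with probability $1-o(1)$ one of these cycles has no cut arc. It then lies in $H_J$, which gives P2. ∎

We shall represent closed walks by paths in an acyclic graph $\Gamma$. It has a source $\alpha$, a sink $\omega$, and vertices $(v_0,v,j)$ with $1\le v_0,v\le k$ and $0\le j\le k$. Its arcs are

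- $\alpha\to(v_0,v_0,0)$;
- $(v_0,v,j)\to(v_0,w,j+1)$ for $v\ne w$, which is *labelled* by $(v,w)\in A$;
- $(v_0,v_0,j)\to\omega$ for $j\ge1$.

The graph $\Gamma$ has $O(k^3)$ vertices and $O(k^4)$ arcs. Its paths from $\alpha$ to $\omega$ spell exactly the nonempty directed closed walks with at most $k$ arcs.

**5. Description of the network.** By Lemma 3, a descent alone gives only polylogarithmic bounds for minimum-cost flows. We therefore join $r$ blocks in a chain, so that the optimal flow in each block determines which combinations of costs matter in the next.

Fix $k$ and $M$. Block $i$ consists of $3M$ copies of $\Gamma$, indexed by $c\in\{1,\dots,M\}\times\{-1,0,1\}$. Its variables are vectors $x_{i,c,e}\in\mathbb R^M$, one for each copy $c$ and each label $e\in A$.

In copy $c$, replace every arc labelled $e$ by a chain of $M$ links. Link $\mu$ consists of three parallel *routes* $(\mu,s)$, $s=-1,0,1$. The cost of route $(\mu,s)$ is $s$ times the $\mu$th coordinate of $x_{i,c,e}$. All other costs are zero.

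In block 1 we keep only the routes with $s=1$, as ordinary arcs. In a block $i>1$, a route $(\mu,s)$ from $v$ to $w$ consists of two new vertices $v',w'$ and the arcs

$$(v,v'),\qquad(w',v'),\qquad(w',w),$$

the first of which bears the cost. The route also has two *control arcs* $(\omega,w')$ and $(v',\alpha)$, where $\alpha$ and $\omega$ belong to copy $(\mu,s)$ of block $i-1$.

If both control arcs are empty, conservation forces the route to be empty. If both are saturated, the flows on $(v,v')$ and $(w',w)$ are equal, and the route acts as an arc from $v$ to $w$.

Let $\kappa$ be $3M$ times the number of labelled arcs in $\Gamma$. Each copy in a block $i<r$ controls exactly $\kappa$ routes. In block $r$, add an arc $(\omega,\alpha)$ to each copy. Give all arcs of block $i$, including the control arcs of its routes, the capacity $u_i=\kappa^{r-i}$.

Let $\sigma\in\{-1,0,1\}^M$. A state *sets* block $i$ to $\sigma$ if, at every continuation, the following holds for all circulations selected by the first $i-1$ lists: the control arcs of each route $(\mu,s)$ of block $i$ are saturated when $s=\sigma_\mu$ and empty otherwise. Block 1 is regarded as set to $(1,\dots,1)$.

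For given $i$ and $\sigma$, define a polytope in the coordinates of block $i$ by

$$Q(H)=\{(u_i\,y_{c,e}\,\sigma)_{c,e}:\ y_c\in W(H)\text{ for every }c\}.$$

**Lemma 6.** *Let a state set block $i$ to $\sigma\ne0$.*

1) *On the circulations selected by the first $i-1$ lists, the cost of block $i$, as a linear form in its variables, ranges over exactly $Q(A)$.*

2) *Suppose that $i<r$, that list $i$ selects the face $Q(H)$ of $Q(A)$, and that $H$ contains a directed cycle. Then block $i+1$ can be set to any $\sigma'\in\{-1,0,1\}^M$ by appending one vector to list $i$.*

*Proof.* Each copy $c$ in block $i$ acts as $\Gamma$, with cost $\sigma\cdot x_{i,c,e}$ on the arcs labelled $e$. It carries a flow from $\alpha$ to $\omega$ of some value $\varphi_c$. The arcs leaving $\omega$ have total capacity $u_i$, so $\varphi_c\le u_i$.

Conversely, such flows can be chosen independently in the copies without changing the earlier blocks. For $i<r$, return $\varphi_c/\kappa$ along each of the paths $\omega,w',v',\alpha$ through the routes controlled by $c$, and send no other flow in later blocks. For $i=r$, use the arcs $(\omega,\alpha)$. Decomposing the flows into paths gives 1).

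For 2), append the vector with $x_{i,c,e}=-\sigma$ when $c=(\mu,\sigma'_\mu)$ for some $\mu$, and $x_{i,c,e}=\sigma$ for the other copies. On the selected face each copy is confined to paths with labels in $H$, and such a path exists. These paths have negative cost in copies of the first kind and positive cost in the others.

So the first copies carry $u_i=\kappa u_{i+1}$, which saturates all the control arcs attached to their ends. The others carry nothing. The argument applies at every continuation. ∎

**6. Estimate of the number of rounds.**

**Theorem 1.** *For all $r,N\ge2$ there is a network with*

$$n\le r^3\,2^{O(\sqrt{\log(rN)})}$$

*arcs and integer capacities of $O(r\log n)$ bits with the following property. No scheme with fixed costs, $r$ rounds and size $N$ computes the least cost of a circulation as a function of the arc costs in $[-1,1]^n$.*

*Consequently, schemes with fixed costs and size $n^{o(\log n)}$ need $n^{1/3-o(1)}$ rounds in the worst case.*

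*Proof.* Choose $t=O(\log(rN))$ with $rN(3/4)^t<1/2$. Choose $k=2^{O(\sqrt t)}$ so that Lemma 5 gives a descent of length at least $t$. Choose $M=O(rt\log(rt))$ with $2^M>(M+1)^{rt}$. The network of §5 has $O(rM^2k^4)$ arcs, as required.

Suppose a scheme exists. Substituting the costs of §5 gives a scheme in the variables $x_{i,c,e}$. We start with $r$ empty lists and settle one query in each round. Round $i$ begins as follows.

*Setting block $i$.* For $i=1$ nothing is needed. For $i>1$, list $i$ will contain only $(i-1)t$ vectors of type c) below. Each has all its components $x_{i,c,e}$ proportional to one vector $d\in\{0,1\}^M$.

Since $2^M>(M+1)^{rt}$, two distinct vectors in $\{0,1\}^M$ have equal scalar products with all these $d$. Their difference $\sigma$ is a nonzero vector in $\{-1,0,1\}^M$ orthogonal to all of them. Set block $i$ to $\sigma$ by Lemma 6, whose hypothesis the previous round will have secured. The vectors already in list $i$ vanish on $Q(A)$, so they do not restrict it.

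*Settling the query.* We append $t$ steps to each list, in order, according to these rules.

a) In the blocks before $i$, use Gaussian vectors.

b) In block $i$, use steps that select $Q(H_1),\dots,Q(H_t)$, for a fresh descent from Lemma 5. This chain satisfies P1, because $Q(H)$ is an injective linear image of a product of copies of $W(H)$.

c) In a block $i'>i$, choose $d$ uniformly in $\{0,1\}^M$ and put $x_{i',c,e}=\xi_{c,e}d$, with independent Gaussian numbers $\xi_{c,e}$.

The vectors in c) are steps. Indeed, a form involving the block has a nonzero coefficient vector for some $(c,e)$. That vector is orthogonal to $d$ with probability at most $1/2$, and otherwise the form is almost surely nonzero.

By Lemma 2 the query is settled with probability greater than $1/2$. With probability at least $1/2$, the graph $H_t$ contains a directed cycle. Fix an outcome in which both occur. All later states are continuations of the present one, so the answer never changes.

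After round $r$, all continuations reach the same leaf. But the selected face projects onto $Q(H_t)$ in the last block, and $Q(H_t)$ is not a point. This contradicts Lemma 1. ∎

The bound also applies to finding an optimal circulation: with fixed capacities, an optimal vertex determines the least cost as a linear function.

**Theorem 2.** *Consider the distance between two given vertices of the complete directed graph on $n$ vertices, as a function of the positive real arc lengths. Every scheme with fixed costs, $r$ rounds and size $N$ that computes it satisfies*

$$r\log(rN)=\Omega(\log^2n).$$

*The same holds for the $n\times n$ assignment problem. For $1\le r\le\log n$, the least size of such a scheme for the distance is $n^{\Theta((\log n)/r)}$, and this order is attained by maximal flow problems alone.*

*Proof.* Take $k=\Theta(n^{1/3})$ so that $\Gamma$ fits into the graph. Assign lengths as follows:

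- 1 to the arcs of $\Gamma$ leaving $\alpha$;
- $1+x_e$ to the arcs labelled $e$;
- $k-j+1$ to the arc from $(v_0,v_0,j)$ to $\omega$;
- $k+2$ to $(\alpha,\omega)$, and $k+3$ to all remaining arcs.

For $x$ near 0, the distance from $\alpha$ to $\omega$ equals $k+2+F_W(x)$. Lemmas 4 and 5 give the lower bound.

The distance is also the value of an assignment problem. Its rows are the vertices other than $\omega$, its columns are the vertices other than $\alpha$, and its costs are the lengths, with cost zero for pairs $(v,v)$.

For the upper bound put $h=\lceil(\log_2n)/r\rceil$. An entry of the matrix obtained by $h$ successive $(\min,+)$ squarings is a formula with $(2n)^h$ leaves. Realize minima by series connections and sums by parallel connections. The formula becomes a maximal flow value. One round computes all $n^2$ entries, and $r$ rounds give the distances. ∎

For a reduction without branching, the restriction to linear operations can be dropped.

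**Corollary.** *Suppose that the distance in Theorem 2 equals $\psi(x,v_1,\dots,v_q)$, where the $v_i$ are maximal flow values in fixed networks. If $\psi$ is differentiable and the capacities are differentiable functions of the lengths $x$, then the networks have total size $n^{\Omega(\log n)}$.*

*Proof.* Make the substitution above, and replace $\psi$ and the capacities by their affine approximations at the point corresponding to $x=0$. The capacities stay nonnegative nearby, since one that vanishes at 0 has zero differential there.

Maximal flow values are Lipschitz and piecewise linear in the capacities, so the value and the directional derivatives of the whole expression at 0 are unchanged. Both sides are now piecewise linear, and hence agree near 0. This is a scheme with one round, to which Lemmas 4 and 5 apply. ∎

**Theorem 3.** *Allow arbitrary queries, including those with variable costs. The following bounds hold for schemes with $r$ rounds and size $N\ge n$ that compute the optimal value as a function of a real objective.*

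1) *For an explicit linear program in $n=4d$ nonnegative variables, $r\log^2N=\Omega(n)$.*

2) *For an explicit family of two-commodity transportation problems of size $n$, $r\log^2N=n^{\Omega(1)}$.*

3) *For the maximum cut problem on $n$ vertices, with weights of either sign, $r\log^2N=\Omega(n/\log n)$.*

*Proof.* We may assume $r\le N$. By Lemma 4 it is enough to construct descents.

1) We use a dual cyclic polytope. Let $P$ consist of the nonnegative vectors $(\pi(1),\dots,\pi(4d))$ with sum 1, where $\pi$ is a polynomial of degree at most $2d$. At each stage choose $i$ uniformly from $1,\dots,2d$ and pass to the face $\pi(2i-1)=\pi(2i)=0$.

A nonzero polynomial of degree at most $2d$ vanishes on at most $d$ of these pairs, which gives P1. After $d-1$ stages, let $\pi_0(\tau)$ be the product of $(\tau-2i+1)(\tau-2i)$ over the chosen $i$. It is nonnegative at all integers. After normalization, $\pi_0(\tau)$ and $\tau\pi_0(\tau)$ give two different points of the face. So P2 holds.

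2) De Loera and Onn [19] prove that every polytope $\{y\ge0:Ey=e\}$ with integer data is a coordinate projection of a polytope of nonnegative $m_1\times m_2\times3$ arrays with prescribed line sums, constructible in polynomial time. Regarding the third layer as slack, this is a two-commodity transportation problem with joint arc capacities.

The polytope in 1) has the required form, since its degree condition says that the differences of order $2d+1$ vanish. We get a problem of size $d^{O(1)}$ whose value, for suitable costs, is $F_P$.

3) Let $P$ be the convex hull of the matrices $yy^{\mathsf T}$ with $y\in\{-1,0,1\}^d$. Write $y$ as the average of two sign vectors. Then $F_P$ is a linear function minus a maximum cut value on $2d$ vertices, with weights linear in $x$.

At each stage choose $w$ uniformly in $\{0,1\}^d$ and pass to the face on which $(w\cdot y)^2=0$. A nonzero matrix $Y$ is parallel to this face only if $Yw=0$, which has probability at most $1/2$. While $(d+1)^j<2^d$, the pigeonhole principle gives a nonzero $y$ orthogonal to the first $j$ vectors $w$. The face then contains both 0 and $yy^{\mathsf T}$. So there is a descent of length $\Omega(d/\log d)$. ∎

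In particular, suppose that the cut polytope on $n$ vertices is a Minkowski difference, in the sense of [10], of two linear images of flow polytopes. Its optimal value is then computed in one round, so the two networks have total size $2^{\Omega(\sqrt{n/\log n})}$, whatever their capacities.

**7. Numbers of bounded length.** The use of inputs of unbounded length is necessary. The following is a variant of the construction in [5].

**Proposition.** *Let a Boolean circuit of size $S$ compute a nonnegative integer function $F$ of $m$ nonnegative integers of $L$ bits each. On these inputs, $F$ is the difference of two maximal flow values in networks of size polynomial in $m,L,S$, with capacities affine in the integers themselves.*

*Proof.* Introduce a Boolean variable for each input digit, starting with the most significant, and for each gate. Introduce a variable for each complement as well. Number them $\zeta_1,\dots,\zeta_q$ in order of evaluation. Each is defined by a condition

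$$\zeta_i=1\iff \Lambda_i:=\ell_i(x)+\sum_{j<i}w_{ji}\zeta_j>0,$$

where $\ell_i$ is affine and $|\Lambda_i|\ge1$ at the correct values. The complements allow us to take all $w_{ji}\ge0$.

Let $O(\zeta)$ be the number spelled by the output variables. Let $K\ge1$ bound $O$ and all $|\Lambda_i|$, over all inputs and all assignments. Put

$$E(\zeta)=\sum_i(4K)^{q+1-i}\big((1-\zeta_i)\Lambda_i+K\big).$$

Both $E$ and $E+O$ are cut functions, with $\zeta_i=1$ on the source side. Indeed, they are combinations of the terms $\zeta_j(1-\zeta_i)$, $1-\zeta_i$ and $\zeta_i$ with nonnegative coefficients affine in $x$.

If an assignment first errs at $i$, the $i$th term grows by at least $(4K)^{q+1-i}$. This exceeds the possible decrease of all later terms and of $O$ together. So the correct assignment minimizes both functions, and their minima differ by $F(x)$. ∎

Thus, for integer costs of bounded length, minimum-cost flow and two-commodity transportation reduce to one round of maximal flows. For the latter one computes the numerator and denominator of the value separately. For real costs, Theorems 1 and 3 separate the three problems.

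The estimates concern the number of rounds and the size of the networks, and give no lower bound on sequential running time. Theorem 2 is tight in the stated range. We do not know whether the exponent $1/3$ in Theorem 1 can be raised, or whether the theorem persists when both branching and multiplication of data are allowed.
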